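\documentclass[11pt, notitlepage]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\optnf}{\operatorname{opt}^{\mathrm{nf}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Price of Lies in Online Learning of Real Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of a real function $f$ when up to $\eta$ of the reported values are lies of arbitrary size. Our main result is a filter that protects a learner against such lies at exactly the optimal price. In any reproducing kernel Hilbert space with kernel bounded by $1$, it gives an efficient learner whose total squared error is at most $(2\eta+1)\|f\|^2$ plus the sum of the squared errors in the feedback, with the $\eta$ largest of these left out. The learner needs to know only $\eta$, and it attains the minimax value. This extends the $H^\infty$ optimality of the Widrow--Hoff algorithm to data with outliers.

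For the class $\F_q$ of functions on $[0,1]$ with $\|f'\|_q\le 1$, let $\optnf_{p,\eta}(\F_q)$ be the optimal sum of $p^{\text{th}}$ powers of errors against $\eta$ lies. Xie (2025) placed it between $2\eta+1$ and $12\eta+6$ for $p,q\ge2$. We prove that it equals $2\eta+1$ for $p=2$ and $q\ge 2$, that it is $2\eta+O_{p,q}(1)$ for all $p,q>1$, and that it tends to $2\eta+1$ as $p\to\infty$ for every $q>1$, as Xie conjectured. We also determine the optimal error against $\eta$ lies for every class of real functions, up to a factor depending only on $p$. In particular, every class that can be learned with finite error can still be learned with finite error against lies.

\emph{Keywords:} online learning, smooth functions, outliers, Widrow--Hoff algorithm, minimax error
\end{abstract}

\section{Introduction}

Suppose that a utility forecasts the demand for power each day from the weather and the calendar, and then corrects its model using a meter. Most readings are accurate or nearly so. A few come from a faulty meter, and nothing marks them as wrong. A forecaster who believes every reading can be thrown arbitrarily far off by a single one, while a forecaster who waits for confirmation pays for the delay. How much accuracy must be given up if at most $\eta$ readings are false?

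For classifiers this is a classical question about mistake bounds \cite{lw,cesa,Auer,Filmus}. For real functions, the model with truthful feedback was studied in \cite{FM,kl,long,geneson}, and for general classes in \cite{attias,dmm}. Xie \cite{xie} added lies to the model for smooth functions. That paper found the order of the optimal error for one range of parameters. It asked for the exact value at any choice of parameters and for bounds outside that range, and it conjectured a limiting value.

There is a simple obstruction, which appears in \cite{xie}. The adversary picks an input at which two candidate functions are far apart, and supports each candidate $\eta$ times. The learner is then undecided for $2\eta+1$ trials. One might expect a stronger adversary to use many inputs and to interleave its lies with the learning process. We show that for squared error in a Hilbert space this gains nothing at all. For smooth functions and any exponent at which learning is possible, it gains an amount that is bounded independently of $\eta$.

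\subsection{Definitions}

Let $\F$ be a nonempty class of functions from a set $X$ to $\R$, and let $f\in\F$ be the target. In trial $t=1,\ldots,m$, the learner sees an input $x_t\in X$, predicts $\hat y_t$, and receives feedback $y_t\in\R$. Throughout, we write $z_t=f(x_t)$. A trial is \emph{truthful} if $y_t=z_t$ and is a \emph{lie} otherwise. A learner is a deterministic rule that maps any finite sequence of pairs $(x_s,y_s)$ and a new input to a prediction. It does not know $m$. Errors are always measured against $z_t$, including in the trials that are lies.

Many classes contain all constant functions, so some initial trials have to be free. Following \cite{xie}, for $p\ge1$ and an integer $\eta\ge0$ we define
\[
\optnf_{p,\eta}(\F)=\inf\,\sup\sum_{t=2\eta+2}^{m}|\hat y_t-z_t|^p .
\]
The infimum is over learners, and the supremum is over $f\in\F$ and all finite sequences of trials with at most $\eta$ lies. The case $\eta=0$ is the quantity $\opt_p(\F)$ of \cite{kl,geneson}.

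For $1\le q\le\infty$, the class $\F_q$ consists of the absolutely continuous $f:[0,1]\to\R$ with $\|f'\|_q\le1$. It shrinks as $q$ grows. We will use the fact that $\opt_p(\F_q)<\infty$ exactly when $p,q>1$, which is the combined result of \cite{kl,geneson,xie}.

The scale of a single error is set by the \emph{radius}
\[
r(\F)=\tfrac12\sup\{|f(x)-g(x)| : x\in X,\ f,g\in\F,\ f\text{ and }g\text{ agree at some point}\}.
\]
If $\F$ is closed under negation and under adding constants, then $r(\F)$ is the supremum of the oscillation $\sup f-\inf f$ over $f\in\F$. One inequality is the triangle inequality, and the other follows by taking $g=2f(x')-f$ for $x'\in X$. In particular, $r(\F_q)=1$. Finally, for a closed interval $I$, we write $|I|$ for its length and $\Pi_I(v)$ for the point of $I$ nearest to $v$.

\subsection{Squared Error with Outliers}

Our main result applies to every learner with the following property. Here and in the next two theorems, all trials are counted.

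\begin{defin}
A learner is \emph{stable on $\F$ with cost $R:\F\to[0,\infty)$} if, for every $f\in\F$ and every finite sequence of inputs and real feedback values,
\[
\sum_t(\hat y_t-z_t)^2\le R(f)+\sum_t(y_t-z_t)^2 .
\]
\end{defin}

The basic example is the Widrow--Hoff algorithm \cite{wh}, also known as LMS. Hassibi, Sayed and Kailath \cite{hsk} showed that it is stable with cost $\|f\|^2$ for linear functions of inputs in the Euclidean unit ball, and that this is optimal in the $H^\infty$ sense. Related bounds appear in \cite{FM,clw}, and stable learners for other norms are given in \cite{kwh}. The guarantee becomes useless as soon as one feedback value is very large. We show that any $\eta$ terms can be deleted from its right-hand side.

\begin{thm}\label{main}
Suppose that some learner is stable on $\F$ with cost $R$, and let $\eta\ge1$. Then there is a learner such that for every $f\in\F$, every finite sequence of inputs and real feedback values, and every set $O$ of at most $\eta$ trials,
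\[
\sum_t(\hat y_t-z_t)^2\le(\eta+|O|+1)\,R(f)+\sum_{t\notin O}(y_t-z_t)^2 .
\]
\end{thm}

The new learner uses the old one as a black box. It is given no bound on $R(f)$, on the noise, or on the size of the outliers. In Hilbert spaces it is efficient and exactly optimal. Let $\mathcal H$ be a reproducing kernel Hilbert space on $X$, so that $f(x)=\langle f,K_x\rangle$ and $K(x,x')=\langle K_x,K_{x'}\rangle$. Linear functions in any dimension are a special case.

\begin{thm}\label{hilbert}
Suppose that $\max_xK(x,x)=1$, and let $\eta\ge1$.
\begin{enumerate}
\item[(a)] The bound of Theorem \ref{main} holds on $\mathcal H$ with $R(f)=\|f\|^2$, for a learner that uses $O(t+\eta)$ kernel evaluations and arithmetic operations in trial $t$.
\item[(b)] Let $N\ge0$ be an integer. If $\|f\|\le1$ and $\sum_{t\notin O}(y_t-z_t)^2\le N$ for some set $O$ of at most $\eta$ trials, then the least total squared error that can be guaranteed is exactly $2\eta+1+N$.
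\item[(c)] Let $0\le k\le\eta$. Any learner that attains this value for $N=0$ has error at least $\eta+k+1$ on some sequence with $\|f\|\le1$ and only $k$ lies.
\end{enumerate}
\end{thm}

For comparison, a learner who knows that $\|f\|\le1$ can clip the feedback to $[-1,1]$ and run Widrow--Hoff, which gives $4\eta+1+N$. The coefficient $4$ cannot be improved by a learner that ignores $\eta$. Indeed, its predictions must converge when it is told $f(x)=1$ over and over, and the first $\eta$ of these reports may be lies about a target with $f(x)=-1$.

The closest earlier filters that we know are those of van Erven, Sachs, Koolen and Kot{\l}owski \cite{erven} and of Zhang and Cutkosky \cite{zc}, for online convex optimization. They discard or clip gradients that are large compared with earlier ones, and obtain regret of order $\sqrt m+\eta$ up to scale and logarithmic factors. Chen, Koehler, Moitra and Yau \cite{ckmy} treat online regression with outliers at random times. Our thresholds depend on the current input, and are computed from the parts of the feedback that were clipped off earlier.

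For smooth functions with $p,q\ge2$, Xie \cite{xie} proved that $2\eta+1\le\optnf_{p,\eta}(\F_q)\le12\eta+6$. We close this gap for squared error, and reduce it to $1$ in the rest of the range.

\begin{thm}\label{exact}
For all $\eta\ge1$ and $q\ge2$, we have $\optnf_{2,\eta}(\F_q)=2\eta+1$. For all $p\ge2$, we have $2\eta+1\le\optnf_{p,\eta}(\F_q)\le2\eta+2$.
\end{thm}

\subsection{Arbitrary Classes of Functions}

For classifiers, the mistake bound against $\eta$ lies is at most a constant times the sum of $\eta$ and the truthful mistake bound \cite{cesa,Auer,Filmus}. The usual proof branches at every mistake, whereas a learner of real functions may make a nonzero error in every trial. The argument for $\F_q$ in \cite{xie} restarts the learner when a lie is detected, so it pays $\opt_p(\F_q)$ again for each lie. We prove an additive bound with no assumption on the class.

\begin{thm}\label{general}
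Let $\F$ be any class of real functions and let $r=r(\F)$. For all $p\ge1$ and $\eta\ge0$,
\[
\max\{\opt_p(\F),\,(2\eta+1)r^p\}\le\optnf_{p,\eta}(\F)\le4\opt_p(\F)+4(\eta+1)(2r)^p .
\]
In particular, $\optnf_{p,\eta}(\F)$ is finite if and only if $\opt_p(\F)$ is. For $\F=\F_q$, the upper bound can be replaced by $4\opt_p(\F_q)+6\eta+6$.
\end{thm}

Thus $\optnf_{p,\eta}(\F_q)=\Theta(\opt_p(\F_q)+\eta)$ for all $p,q>1$, with absolute constants.

\subsection{Smooth Functions with Other Exponents}

Call $\F$ \emph{regular} if it is closed under negation and under adding constants, and each of its uniformly bounded subsets is totally bounded in the uniform norm. By the Arzel\`a--Ascoli theorem, $\F_q$ is regular for $q>1$. So is the class of functions with H\"older constant at most $1$ on a compact metric space, for any fixed H\"older exponent. For regular classes we find the exact coefficient of $\eta$, with a bounded remainder.

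\begin{thm}\label{price}
Let $p>1$, let $\F$ be regular with $\opt_p(\F)<\infty$, and let $r=r(\F)$. There is a constant $C$, depending only on $p$ and $\F$, such that for all $\eta\ge1$,
\[
(2\eta+1)r^p\le\optnf_{p,\eta}(\F)\le(2\eta+1)r^p+C .
\]
In particular, $\optnf_{p,\eta}(\F_q)=2\eta+O_{p,q}(1)$ for all $p,q>1$.
\end{thm}

The theorem also covers several variables. Geneson and Zhou \cite{geneson} showed that the class $\F_{\infty,d}$ of functions on $[0,1]^d$ that are $1$-Lipschitz in each variable has $\opt_p(\F_{\infty,d})<\infty$ for $p>d$. Its radius is $d$, so $\optnf_{p,\eta}(\F_{\infty,d})=2d^p\eta+O_{p,d}(1)$ for $p>d$.

Our last result is the conjecture from \cite{xie}. It was stated there for $q\ge1$, but $q=1$ has to be excluded, since $\optnf_{p,\eta}(\F_1)=\infty$ for every $p$.

\begin{thm}\label{limit}
For all $\eta\ge1$ and $q>1$, we have $\lim_{p\to\infty}\optnf_{p,\eta}(\F_q)=2\eta+1$.
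\end{thm}

\subsection{Order of Results}

Section \ref{s:filter} constructs the filter and proves Theorems \ref{main} and \ref{hilbert}. Section \ref{s:smooth} turns to smooth functions and proves Theorem \ref{exact}. Section \ref{s:general} proves Theorem \ref{general}. Section \ref{s:other} combines tools from the two preceding sections to prove Theorems \ref{price} and \ref{limit}. Section \ref{s:disc} describes what remains open.

\section{An Optimal Filter for Stable Learners}\label{s:filter}

Fix a learner $A$ that is stable with cost $R$. We will replace each feedback value $y_t$ by a filtered value $u_t$, and run $A$ on the pairs $(x_t,u_t)$. By stability, it is then enough to bound $\sum_t(u_t-z_t)^2$.

The filter sorts the trials into $\eta$ bins. Each bin proposes an interval of plausible values, and the feedback is clipped to the intersection of these intervals. The part that is clipped off is stored in a single bin. An outlier can therefore spoil only one bin, and some bin is still unspoiled whenever an outlier arrives. We will see that each bin and each outlier costs $R(f)$.

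\begin{defin}
Suppose that each past trial $s$ has been assigned a number $e_s$. For a set $P$ of past trials, start a fresh copy of $A$ and present the inputs $x_s$ with $s\in P$ in order. On $x_s$, give it as feedback \emph{its own prediction plus $e_s$}. Let $A_P(x)$ be the prediction that this copy would make next on the input $x$.
\end{defin}

The bins $B_1,\ldots,B_\eta$ are initially empty. After receiving $y_t$, the filter does the following.
\begin{enumerate}
\item For each $i$, let $J_{i,t}$ be the smallest interval that contains $A_P(x_t)$ for all $P\subseteq B_i$. Let $J_t=\bigcap_iJ_{i,t}$. This interval is nonempty, since it contains $A_\emptyset(x_t)$.
\item Set $u_t=\Pi_{J_t}(y_t)$ and $e_t=y_t-u_t$.
\item If $e_t>0$, add $t$ to one bin whose interval has right endpoint $u_t$. If $e_t<0$, add it to one bin whose interval has left endpoint $u_t$. If $e_t=0$, add it to $B_1$.
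\end{enumerate}
By the last step, if trial $t$ is placed in $B_i$, then
\begin{equation}\label{sign}
e_t\bigl(u_t-A_P(x_t)\bigr)\ge0\qquad\text{for every set $P\subseteq B_i$ of trials before $t$.}
\end{equation}

Fix $f\in\F$ and a finite sequence of trials, and from now on let $B_i$ denote the final contents of the bin. The harm done by filtering in trial $t$ is
\[
\pi_t=(u_t-z_t)^2-(y_t-z_t)^2=2e_t(z_t-u_t)-e_t^2 ,
\]
which is negative when filtering helps. The next lemma controls both this harm and the endpoints of the intervals.

\begin{lem}\label{subset}
For every $i$, every $P\subseteq B_i$ and every $x\in X$,
\[
\bigl(A_P(x)-f(x)\bigr)^2+\sum_{s\in P}\pi_s\le R(f).
\]
\end{lem}

\begin{proof}
Consider the copy of $A$ that defines $A_P$, and let $v_s$ be its prediction on $x_s$ for $s\in P$. Then $v_s=A_{P'}(x_s)$, where $P'$ consists of the members of $P$ before $s$. By \eqref{sign},
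\[
(v_s-z_s)^2-(v_s+e_s-z_s)^2=2e_s(z_s-v_s)-e_s^2=\pi_s+2e_s(u_s-v_s)\ge\pi_s .
\]
Give the copy one more trial, with input $x$ and feedback $f(x)$. Stability on this sequence says that
\[
\bigl(A_P(x)-f(x)\bigr)^2+\sum_{s\in P}(v_s-z_s)^2\le R(f)+\sum_{s\in P}(v_s+e_s-z_s)^2 ,
\]
and the lemma follows.
\end{proof}

Noise can widen the interval of a bin, so that a later outlier gets further through the filter. The lemma shows that this happens only to the extent that the bin has already removed noise. In the following proof the two effects cancel.

\begin{lem}\label{filter}
For every set $O$ of at most $\eta$ trials,
\[
\sum_t(u_t-z_t)^2\le(\eta+|O|)R(f)+\sum_{t\notin O}(y_t-z_t)^2 .
\]
\end{lem}

\begin{proof}
Let $\nu_i=\sum_{t\in B_i\setminus O}\max(0,-\pi_t)$. Lemma \ref{subset}, applied to $P=\{t\in B_i\setminus O:\pi_t>0\}$, gives $\sum_{t\in B_i\setminus O}\pi_t\le R(f)-\nu_i$. Each trial lies in exactly one bin, so
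\begin{equation}\label{inliers}
\sum_{t\notin O}(u_t-z_t)^2\le\sum_{t\notin O}(y_t-z_t)^2+\eta R(f)-\sum_{i=1}^\eta\nu_i .
\end{equation}

Write $O=\{t_1<\cdots<t_k\}$. At the start of trial $t_j$, at least $\eta-j+1\ge k-j+1$ bins contain no member of $O$. Going through $j=k,k-1,\ldots,1$ in this order, we can therefore choose \emph{distinct} indices $i_k,\ldots,i_1$ such that bin $i_j$ contains no member of $O$ at the start of trial $t_j$.

The value $u_{t_j}$ lies in $J_{i_j,t_j}$. Both endpoints of this interval have the form $A_P(x_{t_j})$ with $P\subseteq B_{i_j}\setminus O$. By Lemma \ref{subset}, the squared distance from such an endpoint to $z_{t_j}$ is at most $R(f)-\sum_{s\in P}\pi_s\le R(f)+\nu_{i_j}$. The same bound then holds for $u_{t_j}$. Since the indices are distinct and every $\nu_i$ is nonnegative,
\[
\sum_{t\in O}(u_t-z_t)^2\le kR(f)+\sum_{i=1}^\eta\nu_i .
\]
Adding this to \eqref{inliers} finishes the proof.
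\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In trial $t$, predict what $A$ predicts on $x_t$ after seeing the pairs $(x_s,u_s)$ with $s<t$. Stability gives $\sum_t(\hat y_t-z_t)^2\le R(f)+\sum_t(u_t-z_t)^2$. Now apply Lemma \ref{filter}.
\end{proof}

For Hilbert spaces we need the stability of the Widrow--Hoff algorithm \cite{hsk}. We include the standard proof, in a form that allows clipped predictions for later use. The usual algorithm is the case $I_t=\R$.

\begin{lem}\label{lms}
Suppose that $K(x,x)\le1$ for all $x$, and let $I_t$ be closed intervals with $y_t\in I_t$. Define
\[
w_1=0,\qquad \hat y_t=\Pi_{I_t}(w_t(x_t)),\qquad w_{t+1}=w_t+(y_t-\hat y_t)K_{x_t}.
\]
Then $\sum_t(\hat y_t-z_t)^2\le\|f\|^2+\sum_t(y_t-z_t)^2$ for every $f\in\mathcal H$.
\end{lem}

\begin{proof}
Let $s=y_t-\hat y_t$. As $y_t\in I_t$, we have $s\,(w_t(x_t)-\hat y_t)\le0$. Hence
\begin{align*}
\|f-w_{t+1}\|^2-\|f-w_t\|^2&\le s^2-2s\bigl(z_t-w_t(x_t)\bigr)\\
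&\le s^2-2s(z_t-\hat y_t)=(y_t-z_t)^2-(\hat y_t-z_t)^2 .
\end{align*}
Summing over $t$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hilbert}]
(a) Let $A$ be the Widrow--Hoff algorithm. Then $A_P(x)=\sum_{s\in P}e_sK(x_s,x)$. So the right endpoint of $J_{i,t}$ is the sum of the positive terms $e_sK(x_s,x_t)$ over the trials $s$ currently in $B_i$, and the left endpoint is the sum of the negative terms. All the endpoints and the prediction can be computed in one pass through the earlier trials.

(b) The upper bound follows from (a). For the lower bound, choose $x$ with $K(x,x)=1$. The targets $\pm K_x$ have norm $1$ and take the values $\pm1$ at $x$. Present $x$ in each of $2\eta+N+1$ trials. In the first $2\eta+N$ trials, report $0$ exactly $N$ times and each of $1$ and $-1$ exactly $\eta$ times, in any fixed order. Let the last trial be truthful. This is allowed for both targets, and the predictions are the same for both. The average of the two total errors is
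\begin{equation}\label{average}
\sum_t\frac{(\hat y_t-1)^2+(\hat y_t+1)^2}{2}=2\eta+1+N+\sum_t\hat y_t^2 .
\end{equation}

(c) Take $N=0$, and choose an order that begins with $k$ reports of $-1$ followed by $\eta$ reports of $1$. By \eqref{average}, an optimal learner predicts $0$ throughout. Now take the target $K_x$, make trial $k+\eta+1$ truthful, and stop there. This sequence has $k$ lies and error $k+\eta+1$.
\end{proof}

\section{The Value of $\optnf_{p,\eta}(\F_q)$ for $p,q\ge2$}\label{s:smooth}

We begin with the lower bound used in all the remaining theorems. The argument is that of \cite[Lemma 4.4]{xie}, written for a general class.

\begin{lem}\label{lower}
For every class $\F$, every $p\ge1$ and every $\eta\ge0$, we have $\optnf_{p,\eta}(\F)\ge(2\eta+1)r(\F)^p$.
\end{lem}

\begin{proof}
Let $f,g\in\F$ agree at $x'$, and let $x\in X$. Spend the free trials at $x'$, reporting the common value. Then present $x$ in $2\eta+1$ trials, reporting $f(x)$ in the first $\eta$, $g(x)$ in the next $\eta$, and the truth in the last. Either function can be the target. By convexity, every $v$ satisfies $|v-f(x)|^p+|v-g(x)|^p\ge2(|f(x)-g(x)|/2)^p$. So one of the two targets gives error at least $(2\eta+1)(|f(x)-g(x)|/2)^p$.
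\end{proof}

Next, we record what the order statistics of the feedback reveal about a function of bounded oscillation. The following notation is used for the rest of the paper; in particular, $u_t$ now refers to a simpler filter than before.

\begin{defin}\label{order}
Let $c$ be the median of $y_1,\ldots,y_{2\eta+1}$. For $t\ge2\eta+2$, let $a_t$ be the $(\eta+1)^{\text{st}}$ smallest and $b_t$ the $(\eta+1)^{\text{st}}$ largest of $y_1,\ldots,y_{t-1}$, counted with multiplicity. Set $I_t=[a_t,b_t]$ and $u_t=\Pi_{I_t}(y_t)$.
\end{defin}

We have $I_{2\eta+2}=\{c\}$, and the intervals increase with $t$. The median is used in the same way in \cite{xie}. Thresholds given by a running maximum or a running order statistic are used for gradients in \cite{cutkosky,erven}.

\begin{lem}\label{winsor}
Suppose that $\sup f-\inf f\le1$ and that there are at most $\eta$ lies. Then $I_t\subseteq[\inf f,\sup f]$ for all $t\ge2\eta+2$. Moreover, there are numbers $d_t\ge0$ with $\sum_{t\ge2\eta+2}d_t\le\eta+1$ such that
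\[
|u_t-z_t|\le\min\bigl(1,\ |y_t-z_t|+d_t\bigr).
\]
\end{lem}

\begin{proof}
Let $Y=[\inf f,\sup f]$. At least $\eta+1$ earlier trials have feedback at least $b_t$, and one of them is truthful, so $b_t\le\sup f$. Likewise $a_t\ge\inf f$. Thus $I_t\subseteq Y$ and $|u_t-z_t|\le1$.

Put $\bar y_t=\Pi_Y(y_t)$ and $d_t=\dist(\bar y_t,I_t)$. Since $I_t\subseteq Y$, we have $u_t=\Pi_{I_t}(\bar y_t)$. Therefore $|u_t-z_t|\le d_t+|\bar y_t-z_t|\le d_t+|y_t-z_t|$.

The map $\Pi_Y$ is monotone and fixes $b_t$, so $b_t$ is also the $(\eta+1)^{\text{st}}$ largest of $\bar y_1,\ldots,\bar y_{t-1}$. Hence in trial $t$ the sum of the $\eta+1$ largest values $\bar y_s$ grows by exactly $\max(0,\bar y_t-b_t)$. This sum is at least $(\eta+1)c$ after the free trials, and it never exceeds $(\eta+1)\sup f$. It follows that $\sum_t\max(0,\bar y_t-b_t)\le(\eta+1)(\sup f-c)$. Symmetrically, $\sum_t\max(0,a_t-\bar y_t)\le(\eta+1)(c-\inf f)$. Adding these gives $\sum_td_t\le\eta+1$.
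\end{proof}

For $f\in\F_2$, the lemma and continuity show that $f-c$ has a zero. The learner does not know where this zero is, so we need one Hilbert norm that works for every location.

\begin{lem}\label{kernel}
There is a reproducing kernel Hilbert space on $[0,1]$, with $K(x,x)=1$ for all $x$, whose unit ball contains every $h\in\F_2$ that has a zero.
\end{lem}

\begin{proof}
Equip the absolutely continuous functions that have a square-integrable derivative with the inner product
\[
\langle g,h\rangle=\frac12\int_0^1g'h'+\frac12\bigl(g(0)+g(1)\bigr)\bigl(h(0)+h(1)\bigr).
\]
This is a Hilbert space, because $h\mapsto(h',h(0)+h(1))$ is a linear bijection onto $L^2[0,1]\times\R$. Let $K_x(x')=1-|x-x'|$. Then $K_x(0)+K_x(1)=1$, and
\[
\langle h,K_x\rangle=\tfrac12\bigl(2h(x)-h(0)-h(1)\bigr)+\tfrac12\bigl(h(0)+h(1)\bigr)=h(x).
\]
If $h\in\F_2$ has a zero, then $|h(0)|+|h(1)|\le\int_0^1|h'|\le1$, so $\|h\|^2\le1$.
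\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The lower bounds come from Lemma \ref{lower}. For the upper bounds it suffices to treat $q=2$. After the free trials, the learner subtracts $c$ from all feedback and adds $c$ to its predictions. We may thus assume that $c=0$, and then $\|f\|\le1$ in the space of Lemma \ref{kernel}. Running the learner of Theorem \ref{hilbert}(a) on the remaining trials, with $O$ the set of lies among them, gives total squared error at most $2\eta+1$.

For $p\ge2$, run instead the learner of Lemma \ref{lms} on the remaining trials, with the intervals $I_t$ and the feedback $u_t$ of Definition \ref{order}. By Lemma \ref{winsor}, every error is at most $1$. Also, $(u_t-z_t)^2$ is at most $1$ for a lie and at most $d_t$ for a truthful trial. Hence
\[
\sum_t|\hat y_t-z_t|^p\le\sum_t(\hat y_t-z_t)^2\le1+\sum_t(u_t-z_t)^2\le1+\eta+(\eta+1).\qedhere
\]
\end{proof}

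\section{Online Learning of Arbitrary Classes with Lies}\label{s:general}

A learner for an arbitrary class may be ruined by one lie, however small. We therefore show it only a random half of the trials. With probability $2^{-k}$ this half avoids all $k$ lies, and on that event the expected error on all the truthful trials is at most twice the original bound. Exponential weights \cite{lw} turn the factor $2^{-k}$ into an additive cost of order $k$. Copies of a learner that see only some of the trials have been used as experts for agnostic learning in \cite{hmrst}, and with random subsets in \cite{rst}.

\begin{lem}\label{subsample}
Fix $p\ge1$, $\rho>0$ and a learner $A$. Suppose that a closed interval $J_t$ is revealed together with each input $x_t$. There is a learner that always predicts in $J_t$ and has the following property. Let $f$ be a function on which $A$ has total $p^{\text{th}}$ power error at most $L$ for every truthful sequence, counting all trials. If $J_t\subseteq[z_t-\rho,z_t+\rho]$ for all $t$ and there are $k$ lies, then
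\[
\sum_t|\hat y_t-z_t|^p\le4L+4k\rho^p+2\sum_{t\text{ truthful}}\dist(z_t,J_t)^p .
\]
\end{lem}

\begin{proof}
By scaling, assume that $\rho=1$. Let $S$ contain each trial independently with probability $\frac12$. Let $v_t(S)$ be the prediction of $A$ on $x_t$ after seeing the pairs $(x_s,y_s)$ with $s\in S$ and $s<t$. Define
\[
h_t(S)=\Pi_{J_t}(v_t(S)),\qquad\ell_t(S)=\min\bigl(1,|h_t(S)-y_t|^p\bigr),\qquad W_t=\E\exp\Bigl(-\sum_{s\le t}\ell_s(S)\Bigr).
\]
Let $\E_t$ denote expectation after reweighting the law of $S$ by $\exp(-\sum_{s<t}\ell_s(S))/W_{t-1}$. The learner predicts $\hat y_t=\E_t\,h_t(S)$. This is a finite weighted average, so the learner is deterministic.

Fix a sequence of $m$ trials, and let $T$ be the set of truthful ones. With $\gamma=1-1/e$, we have $e^{-\ell}\le1-\gamma\ell$ on $[0,1]$, and so $\ln(W_t/W_{t-1})\le-\gamma\,\E_t\ell_t$. For $t\in T$ we have $\ell_t=|h_t-z_t|^p$, and Jensen's inequality gives $|\hat y_t-z_t|^p\le\E_t\ell_t$. Since $W_0=1$,
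\begin{equation}\label{mix}
\gamma\sum_{t\in T}|\hat y_t-z_t|^p\le-\ln W_m .
\end{equation}

The event $S\subseteq T$ has probability $2^{-k}$. Let $\E'$ denote expectation conditional on it. Restricting $W_m$ to this event and using Jensen's inequality again,
\[
-\ln W_m\le k\ln2+\E'\sum_t\ell_t\le(1+\ln2)k+\E'\sum_{t\in T}\ell_t .
\]
For any closed interval $J$ we have $|\Pi_J(v)-z|\le\max(|v-z|,\dist(z,J))$. Hence $\ell_t\le|v_t-z_t|^p+\dist(z_t,J_t)^p$ for $t\in T$. Under $\E'$, for each $t\in T$ the event $t\in S$ has probability $\frac12$ and is independent of $v_t$. Therefore
\[
\E'\sum_{t\in T}|v_t-z_t|^p=2\,\E'\sum_{t\in S}|v_t-z_t|^p\le2L,
\]
because the last sum is the error of $A$ on a truthful sequence. Substitute these bounds into \eqref{mix}, and add at most $1$ for each lie. The lemma follows, as $1/\gamma<1.6$ and $1.6(1+\ln2)+1<4$.
\end{proof}

\begin{defin}\label{alive}
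For $t\ge2\eta+2$, let $V_t$ be the set of $g\in\F$ with $g(x_s)\ne y_s$ for at most $\eta$ trials $s<t$. Let $C_t$ be the smallest closed interval that contains $g(x_t)$ for all $g\in V_t$.
\end{defin}

The target belongs to $V_t$. Any two members of $V_t$ both match the feedback in at least one of the $2\eta+1$ free trials, so they differ by at most $2r(\F)$ everywhere.

\begin{proof}[Proof of Theorem \ref{general}]
A learner for $\eta$ lies gives a learner for truthful feedback if we show it the first pair $2\eta+1$ times. So $\optnf_{p,\eta}(\F)\ge\opt_p(\F)$, and Lemma \ref{lower} gives the other lower bound. That lemma with $\eta=0$ also gives $r^p\le\opt_p(\F)$, so the claim about finiteness follows from the two bounds.

For the upper bound, assume that $\opt_p(\F)<\infty$. If $r=0$, then $C_t=\{z_t\}$ and the learner need not err. Otherwise, fix $\varepsilon>0$ and take a learner $A$ with error at most $\opt_p(\F)+\varepsilon$ on truthful sequences, not counting the first trial. After the free trials, choose $g_0\in V_{2\eta+2}$, and let $A$ make its first prediction according to $g_0$. Its error on truthful sequences for the target is then at most $L=\opt_p(\F)+\varepsilon+(2r)^p$, counting all trials. Apply Lemma \ref{subsample} to the remaining trials with $J_t=C_t$ and $\rho=2r$. As $z_t\in C_t$, the error is at most $4L+4\eta(2r)^p$. Now let $\varepsilon\to0$.

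For $\F_q$, use instead the first prediction $c$, the intervals $J_t=I_t$, and $\rho=1$. By Lemma \ref{winsor}, we can take $L=\opt_p(\F_q)+\varepsilon+1$, and $\dist(z_t,I_t)^p\le d_t$ in truthful trials. The error is at most $4L+4\eta+2(\eta+1)$, as required.
\end{proof}

\section{The Price of a Lie for Other Exponents}\label{s:other}

To prove Theorem \ref{price}, we cover the class by finitely many small balls and run the learner of Lemma \ref{subsample} in each of them. Inside a small ball, lies are cheap. We then combine these learners by a multiplicative update of the type introduced in \cite{cms}. The payoff in this update is chosen so that the combination loses no constant factor.

Fix $p>1$ and let $\lambda=1-p^{-1/(2p)}$. Then $0<\lambda<\frac12$, and since $1+\lambda\le(1-\lambda)^{-1}$,
\begin{equation}\label{lambda}
\sqrt p\,(1-\lambda)^p=1,\qquad\sqrt p\,(1+\lambda)^p\le p .
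\end{equation}
Define $\chi(\zeta)=\operatorname{sgn}(\zeta)|\zeta|^{p-1}$ and
\[
\Gamma(\zeta,s)=\sqrt p\,\chi(\zeta)\,s\,\bigl(1-\lambda\chi(\zeta)s\bigr).
\]
In the next lemma, $\epsilon$, $s$ and $\zeta$ stand for the true value, the filtered feedback and an expert's prediction, each measured from our own prediction.

\begin{lem}\label{scalar}
There are $\delta>0$ and $D>0$, depending only on $p$, with the following property. If $|\epsilon|$, $|s|$, $|\epsilon-s|$ and $|\zeta|$ are all at most $1$, and $|\zeta-\epsilon|\le\delta$, then
\[
|\epsilon|^p-\Gamma(\zeta,s)\le\min\bigl(1,\ |\epsilon-s|+D|\zeta-\epsilon|^p\bigr).
\]
\end{lem}

\begin{proof}
Choose $\delta$ with $(2p+1)(2\delta/\lambda)^{p-1}\le1$, and let $D=(p+1)(2/\lambda)^p$.

Suppose first that $|\zeta-\epsilon|\le\lambda|\epsilon|$. Then $\zeta=\alpha\epsilon$ for some $\alpha$ with $|\alpha-1|\le\lambda$. So $\Gamma(\zeta,s)=\tau\chi(\epsilon)s$, where $\tau=\sqrt p\,\alpha^{p-1}(1-\lambda\chi(\zeta)s)$ lies in $[1,p]$ by \eqref{lambda}. The expression $|\epsilon|^p-\tau\chi(\epsilon)s$ is affine in $\tau$. At $\tau=1$ it equals $\chi(\epsilon)(\epsilon-s)\le|\epsilon-s|$. At $\tau=p$ it is at most $|\epsilon-s|^p\le|\epsilon-s|$, by the convexity of $|\cdot|^p$. So it is at most $|\epsilon-s|$ for all $\tau\in[1,p]$, which gives both bounds.

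Now suppose that $|\zeta-\epsilon|>\lambda|\epsilon|$, and put $M=2|\zeta-\epsilon|/\lambda$. Then $|\epsilon|\le M$, $|\zeta|\le M$ and $(2p+1)M^{p-1}\le1$, so in particular $M\le1$. By \eqref{lambda}, $|\Gamma(\zeta,s)|\le pM^{p-1}|s|\le pM^{p-1}(|\epsilon-s|+M)$. Thus
\[
|\epsilon|^p-\Gamma(\zeta,s)\le pM^{p-1}|\epsilon-s|+(p+1)M^p .
\]
The right-hand side is at most $(2p+1)M^{p-1}\le1$, and it is also at most $|\epsilon-s|+D|\zeta-\epsilon|^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}]
Lemma \ref{lower} gives the lower bound, and it shows that $r<\infty$. If $r=0$, the target is the constant $c$. Otherwise we scale so that $r=1$, and then every member of $\F$ has oscillation at most $1$. After the free trials we translate so that $c=0$. By Lemma \ref{winsor}, the target then lies in $\mathcal G=\{g\in\F:\|g\|_\infty\le1\}$. All sums over $t$ below run over the counted trials.

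Choose $\rho\in(0,\delta]$ with $\rho+4D\rho^p\le1$. Cover $\mathcal G$ by uniform balls of radius $\rho/2$, with centers $g_1,\ldots,g_n$. Let $A$ be a learner with error at most $\opt_p(\F)+1$ on truthful sequences, not counting the first trial, and put $L=\opt_p(\F)+2$. None of these choices depends on $\eta$.

\emph{The experts.} Expert $j$ runs the learner of Lemma \ref{subsample} with the intervals
\[
J_{j,t}=[g_j(x_t)-\rho/2,\ g_j(x_t)+\rho/2],
\]
using $A$ with its first prediction made according to $g_j$. If $y_t\notin J_{j,t}$, the expert deletes trial $t$ from its memory afterwards. Otherwise we say that it \emph{keeps} the trial. Let $h_{j,t}$ be its prediction, clipped to $[b_t-1,a_t+1]$. This interval contains $z_t$ by Lemma \ref{winsor}, so clipping does not increase the error.

Fix an index $i$ with $\|f-g_i\|_\infty\le\rho/2$. Then $z_t\in J_{i,t}$, so $|h_{i,t}-z_t|\le\rho$ in every trial. Expert $i$ keeps all truthful trials. Suppose that it keeps $k$ lies and deletes $k'$ lies, so that $k+k'\le\eta$. Lemma \ref{subsample}, applied to the kept trials, gives
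\begin{equation}\label{expert}
\sum_{t\text{ kept}}|h_{i,t}-z_t|^p\le4L+4k\rho^p .
\end{equation}
A kept lie has $|y_t-z_t|\le\rho$, so Lemma \ref{winsor} gives
\begin{equation}\label{kept}
\sum_{t\text{ kept}}|u_t-z_t|\le k\rho+\eta+1 .
\end{equation}

\emph{The combination.} Give each expert an initial weight $\mu_j=1$. In trial $t$, predict the point $\hat y_t$ that minimizes $\sum_j\mu_j|h_{j,t}-v|^p$ over $v\in I_t$. Then multiply each $\mu_j$ by $1+\xi_{j,t}$, where
\[
\xi_{j,t}=\lambda\,\chi(h_{j,t}-\hat y_t)\,(u_t-\hat y_t).
\]
We have $|h_{j,t}-\hat y_t|\le1$ by the clipping, and $|u_t-\hat y_t|\le|I_t|\le1$. So $|\xi_{j,t}|<\frac12$ and the weights stay positive. Since $u_t\in I_t$, the first-order condition for the minimum says that $\sum_j\mu_j\xi_{j,t}\le0$. The total weight therefore never increases, and the final weight of expert $i$ is at most $n$. Write $\Gamma_t=\Gamma(h_{i,t}-\hat y_t,\,u_t-\hat y_t)$. Using $\xi-\xi^2\le\ln(1+\xi)$ for $|\xi|\le\frac12$, we obtain
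\begin{equation}\label{prod}
\sum_t\Gamma_t=\frac{\sqrt p}{\lambda}\sum_t\bigl(\xi_{i,t}-\xi_{i,t}^2\bigr)\le\frac{\sqrt p\,\ln n}{\lambda}.
\end{equation}

Apply Lemma \ref{scalar} with $\epsilon=z_t-\hat y_t$, $s=u_t-\hat y_t$ and $\zeta=h_{i,t}-\hat y_t$. Its remaining hypotheses hold because $z_t$, $u_t$ and $\hat y_t$ all lie in $[\inf f,\sup f]$. Use its first bound on the deleted trials and its second bound on the kept trials. With \eqref{expert} and \eqref{kept}, this gives
\[
\sum_t\bigl(|\hat y_t-z_t|^p-\Gamma_t\bigr)\le k'+k(\rho+4D\rho^p)+\eta+1+4DL\le2\eta+1+4DL .
\]
Together with \eqref{prod}, this proves the upper bound with $C=4DL+\sqrt p\,(\ln n)/\lambda$.
\end{proof}

When $p$ is large, only errors close to $1$ matter. For the conjecture, we show that the learner can keep all errors at most $1$, and all but $2\eta+1$ of them at most $\frac78$.

\begin{proof}[Proof of Theorem \ref{limit}]
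By Lemma \ref{lower}, only the upper bound is needed. Since $\opt_2(\F_q)<\infty$, Theorem \ref{general} gives a learner $B$ with total squared error at most some $M<\infty$ against $\eta$ lies. Let $V_t$ and $C_t$ be as in Definition \ref{alive}. Applying Lemma \ref{winsor} to each $g\in V_t$ shows that
\begin{equation}\label{range}
C_t\subseteq[b_t-1,\ a_t+1].
\end{equation}
If $|C_t|\le\frac12$, we predict the point of $C_t$ nearest to the prediction of $B$. Otherwise we predict the midpoint of $C_t$. By \eqref{range}, no error exceeds $1$.

In trials with $|C_t|\le\frac12$, the error is at most $\frac12$ and at most the error of $B$. For $p\ge2$, these trials contribute at most $2^{2-p}M$.

Next we count the trials with $|C_t|>\frac12$. Every $V_t$ lies in $\{g\in\F_q:\|g-c\|_\infty\le1\}$. This set can be partitioned into $n$ cells of uniform diameter at most $\frac14$, where $n$ depends only on $q$. If $|C_t|>\frac12$, then some $g\in V_t$ has $|g(x_t)-y_t|>\frac14$, and we charge trial $t$ to the cell of $g$. Every function in that cell disagrees with $y_t$ at $x_t$. After $\eta+1$ charges, a cell is disjoint from all later sets $V_t$ and is never charged again. So there are at most $(\eta+1)n$ such trials.

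Finally, consider a trial with error greater than $\frac78$. Then $|C_t|>\frac74$, and \eqref{range} gives $|I_t|<\frac14$ and $b_t-\frac18<\hat y_t<a_t+\frac18$. As $c\in I_t$, it follows that $z_t>c+\frac34$ or $z_t<c-\frac34$. The target has oscillation at most $1$, so the same alternative holds in all such trials. By symmetry, suppose that it is the first. In each of these trials $b_t<c+\frac14$, so at most $\eta$ earlier feedback values exceed $c+\frac14$. Hence at most $\eta+1$ of these trials are truthful, and at most $\eta$ of them are lies. Altogether, for $p\ge2$,
\[
\optnf_{p,\eta}(\F_q)\le2\eta+1+(\eta+1)\,n\,(7/8)^p+2^{2-p}M .
\]
Since $n$ and $M$ do not depend on $p$, the right-hand side tends to $2\eta+1$.
\end{proof}

\section{Discussion}\label{s:disc}

We have found the exact optimal squared error against $\eta$ lies for unit balls of reproducing kernel Hilbert spaces and for $\F_q$ with $q\ge2$. For $p>2$ and $q\ge2$, our bounds still differ by $1$. The learner that attains $2\eta+1$ is not guaranteed to keep each error below $1$, and our way of enforcing this costs one more unit. Since the value is $2\eta+1$ both at $p=2$ and in the limit $p\to\infty$, we expect that this unit is unnecessary.

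\begin{conj}
For all $\eta\ge1$ and $p,q\ge2$, we have $\optnf_{p,\eta}(\F_q)=2\eta+1$.
\end{conj}

More generally, we do not know for which classes $\optnf_{p,\eta}(\F)\le(2\eta+1)\opt_p(\F)$. We also made no attempt to optimize the constant in Theorem \ref{price}. It would be interesting to know whether $\optnf_{p,\eta}(\F_q)-2\eta$ tends to $1$ as $\eta\to\infty$, for all $p,q>1$.

There are computational questions as well. The learner of Theorem \ref{hilbert} runs in polynomial time, but it stores the past inputs. For linear functions on $\R^d$, can the same bound be attained with memory depending only on $d$ and $\eta$? The learner of Lemma \ref{subsample} averages over exponentially many copies, and an efficient replacement for $\F_q$ would be useful. Finally, our filter relies on the fact that one interval is responsible for each clipping. This fails for convex sets in higher dimensions, so the exact price of lies for vector-valued functions is not settled by our method.

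\end{document}
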